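# Escape Rates of Hybrid Subgradient Extragradient Methods for Inconsistent Variational Inequalities in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the two strongly convergent subgradient extragradient algorithms of Censor, Gibali and Reich on monotone Lipschitz variational inequalities that have no solution. Both algorithms remain well defined. If the residuals of the problem are bounded away from zero, then the normalized iterates converge strongly, and the norm of the $k$-th iterate grows at least like $\sqrt{k}$ and at most like $k$. The lower order is attained, so Pazy's law of linear escape fails for both algorithms. For the first algorithm this happens on an affine problem in $\mathbb R^3$, for an open set of starting points. For the second, which keeps all its half-spaces, it cannot happen in $\mathbb R^3$, but in $\ell^2$ every order $k^\gamma$ with $1/2\le\gamma\le1$ occurs.

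## 1 Introduction

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $\mathcal H$, and let $f:\mathcal H\to\mathcal H$. The *Variational Inequality Problem* (VIP) asks for a point $x^*$ with

$$x^*\in C\quad\text{and}\quad\langle f(x^*),x-x^*\rangle\ge0\ \text{ for all }x\in C.\tag{1.1}$$

Its solution set is denoted by $\mathrm{SOL}(C,f)$. Censor, Gibali and Reich [5] gave two modifications of their subgradient extragradient method, one based on Haugazeau's method [8] and one on the shrinking projection method [20]. They proved that both converge strongly to the solution nearest to the starting point, provided that $f$ is monotone on $C$, Lipschitz continuous on $\mathcal H$, and $\mathrm{SOL}(C,f)\neq\emptyset$. The last assumption is often the hardest to check. We ask how much can be proved without it.

For the classical iterations the answer is well known. Pazy [15] showed that if $T:\mathcal H\to\mathcal H$ is nonexpansive, then $-T^kx/k$ converges strongly to the element of least norm in the closure of the range of $I-T$; see also Baillon, Bruck and Reich [2]. When this element is nonzero, the iterates escape at a linear speed and reveal it. This is the basis of infeasibility detection by first-order methods; see Applegate, Díaz, Lu and Lubin [1], and Park and Ryu [14], who also treat Halpern's iteration.

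Less is known about methods of Haugazeau's type. Solodov and Svaiter [19] proved that their strongly convergent proximal method remains well defined when there is no solution, and that the norms of its iterates tend to infinity. Bauschke and Combettes [3] obtained a general alternative between convergence, divergence to infinity and breakdown. Pang [12] related the divergence of a similar method for set intersection problems to recession directions, and gave examples of slow convergence of Haugazeau's method in the consistent case [13]. The recent stochastic framework of Madariaga [10] concerns a nonempty target set. We know of no earlier sharp estimate of the speed of escape for these methods.

Let $N_C$ be the normal cone operator of $C$. We call the elements of the range of $f+N_C$ *residuals*, and denote by $v$ the element of least norm in the closure of this range. Suppose that $v\neq0$. We prove that both algorithms of [5], with Lipschitz constant $L$, step size $\tau\in(0,1/L)$ and relaxation parameters in $[0,\alpha]\subset[0,1)$, satisfy

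$$\frac{x^k}{\|x^k\|}\to-\frac v{\|v\|},\qquad
\liminf_{k\to\infty}\frac{\|x^k\|}{\sqrt k}\ge(1-\alpha)\tau\|v\|,\qquad
\limsup_{k\to\infty}\frac{\|x^k\|}{k}\le\frac{\tau\|v\|}{2(1-\tau^2L^2)}.\tag{1.2}$$

Our main results are two examples showing that $\sqrt k$ cannot be improved. Both work for every admissible step size and every constant relaxation parameter. The first is an affine problem in $\mathbb R^3$ on which the unmodified method escapes linearly, while the first modification escapes like $\sqrt k$ from an open set of starting points. For $\alpha=0$ it matches the lower constant in (1.2) within a factor $2/\sqrt3$, and the factor tends to $1$ as $\tau L\to1$. The second example shows that in infinite dimension the second modification can be equally slow, in order of growth, although it never discards a half-space.

Section 2 collects some facts on monotone operators, and Section 3 recalls the algorithms. We prove (1.2) in Section 4, where we also recover $v$ from the first algorithm by a change of clock. The two examples occupy Sections 5 and 6.

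## 2 Preliminaries

The metric projection onto a nonempty, closed and convex set $D$ is denoted by $P_D$. For $x\in\mathcal H$ and $u\in D$,

$$\langle x-P_Dx,u-P_Dx\rangle\le0,\qquad\|u-P_Dx\|^2\le\|u-x\|^2-\|P_Dx-x\|^2.\tag{2.1}$$

We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for all large $k$.

Let $f$ be continuous, and monotone on $C$. Then $A:=f+N_C$, with domain $C$, is maximal monotone [17, Theorem 3], and $A^{-1}(0)=\mathrm{SOL}(C,f)$. We denote its graph by $G(A)$. The set $\overline{\operatorname{ran}}\,A$ is convex [4, Chapter 21], so $v:=P_{\overline{\operatorname{ran}}A}(0)$ is well defined, and

$$\langle q,v\rangle\ge\|v\|^2,\qquad\|q-v\|^2\le\|q\|^2-\|v\|^2\qquad\text{for all }q\in\overline{\operatorname{ran}}\,A.\tag{2.2}$$

If $v\ne0$, then (1.1) has no solution.

The curve $\lambda\mapsto(I+\lambda A)^{-1}(0)$ is continuous on $(0,\infty)$ and tends to $P_C(0)$ as $\lambda\to0$. If $A$ has no zero, then its norm tends to infinity as $\lambda\to\infty$ [4, Chapter 23]. The following lemma restates its known asymptotic behavior (see, e.g., [16]) in the form we need.

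**Lemma 2.1** *Suppose that $A$ has no zero. For every $\rho>\operatorname{dist}(0,C)$ there are $u_\rho\in C$ and $m(\rho)>0$ such that*

$$\|u_\rho\|=\rho\quad\text{and}\quad q_\rho:=-m(\rho)u_\rho/\rho\in A(u_\rho).$$

*The function $m$ is nonincreasing, and $q_\rho\to v$ as $\rho\to\infty$.*

**Proof.** By the intermediate value theorem, we can take $u_\rho$ on the above curve. Monotonicity and the Cauchy–Schwarz inequality give

$$0\le\langle q_\rho-q_\sigma,u_\rho-u_\sigma\rangle\le(m(\rho)-m(\sigma))(\sigma-\rho),$$

so $m$ is nonincreasing. For any $(u,q)\in G(A)$ they also give $m(\rho)(\rho-\|u\|)\le\|q\|(\rho+\|u\|)$. Hence $\lim_{\rho\to\infty}\|q_\rho\|\le\|v\|$, and (2.2) yields $q_\rho\to v$. ■

A mapping $F$ from a subset of $\mathcal H$ into $\mathcal H$ is *firmly nonexpansive* if

$$\langle F(x)-F(y),x-y\rangle\ge\|F(x)-F(y)\|^2\tag{2.3}$$

on its domain. Such a mapping is monotone and $1$-Lipschitz. Kirszbraun's theorem [9], applied to the nonexpansive mapping $2F-I$, shows that it has a firmly nonexpansive extension to $\mathcal H$.

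## 3 The two modifications of the subgradient extragradient algorithm

We keep all the assumptions of [5] except solvability.

**Condition 3.1** *The mapping $f$ is monotone on $C$ and $L$-Lipschitz on $\mathcal H$, where $L>0$.*

**Condition 3.2** *The parameters satisfy $0<\tau<1/L$ and $0\le\alpha_k\le\alpha<1$.*

From an iterate $x^k$, both algorithms form

$$\begin{cases}
y^k=P_C(x^k-\tau f(x^k)),\\
T_k=\{z\in\mathcal H\mid\langle x^k-\tau f(x^k)-y^k,z-y^k\rangle\le0\},\\
t^k=P_{T_k}(x^k-\tau f(y^k)),\\
z^k=\alpha_kx^k+(1-\alpha_k)t^k,\\
H_k=\{z\in\mathcal H\mid\|z^k-z\|\le\|x^k-z\|\}.
\end{cases}\tag{3.1}$$

We also put $Q_k=\{z\in\mathcal H\mid\langle x^k-x^0,z-x^k\rangle\ge0\}$.

**Algorithm 3.3 (The first modification [5, Algorithm 3.6])**

**Step 0:** Choose $x^0\in\mathcal H$.

**Step 1:** For $k=0,1,\dots$, form (3.1), and let $D_{k+1}=H_k\cap Q_k$ and $x^{k+1}=P_{D_{k+1}}(x^0)$.

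**Algorithm 3.4 (The second modification [5, Algorithm 5.2])**

**Step 0:** Choose $x^0\in\mathcal H$, and let $D_1=C$ and $x^1=P_C(x^0)$.

**Step 1:** For $k=1,2,\dots$, form (3.1), and let $D_{k+1}=H_k\cap D_k$ and $x^{k+1}=P_{D_{k+1}}(x^0)$.

Throughout the paper we write

$$R_k=\|x^k-x^0\|,\qquad w^k=\frac{x^k-t^k}\tau,$$

$$c_k=\frac{(1-\alpha_k)\tau}2,\qquad c=\frac{(1-\alpha)\tau}2,\qquad\theta=\frac\tau{2(1-\tau^2L^2)}.$$

Then $c\le c_k\le\tau/2$ and $z^k=x^k-2c_kw^k$, so that

$$H_k=\{z\mid\psi_k(z)\ge0\},\qquad\text{where }\psi_k(z):=\langle w^k,x^k-z\rangle-c_k\|w^k\|^2.\tag{3.2}$$

Because the second projection in (3.1) is onto $T_k$, the vector $w^k$ is an exact residual at $y^k$. The step is therefore a proximal step with relative error, in the sense of [18]. This gives an inequality that does not refer to solutions.

**Lemma 3.5** *Under Conditions 3.1 and 3.2, we have $w^k\in A(y^k)$ and*

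$$\psi_k(u)\ge\langle q,x^k-u\rangle-\theta\|q\|^2\qquad\text{for all }(u,q)\in G(A).\tag{3.3}$$

**Proof.** The vector $x^k-\tau f(y^k)-t^k$ is a nonnegative multiple of $x^k-\tau f(x^k)-y^k\in N_C(y^k)$. Hence $w^k\in A(y^k)$. Since $y^k=P_{T_k}(x^k-\tau f(x^k))$, we have $\|t^k-y^k\|\le\tau L\|x^k-y^k\|$. Therefore

$$\langle w^k,x^k-y^k\rangle-\frac\tau2\|w^k\|^2=\frac{\|x^k-y^k\|^2-\|t^k-y^k\|^2}{2\tau}\ge\frac{\|x^k-y^k\|^2}{4\theta}.$$

By the monotonicity of $A$,

$$\langle w^k,y^k-u\rangle\ge\langle q,y^k-u\rangle\ge\langle q,x^k-u\rangle-\theta\|q\|^2-\frac{\|x^k-y^k\|^2}{4\theta}.$$

Add these inequalities and use $c_k\le\tau/2$. ■

### 3.1 The multipliers of Haugazeau's step

Consider Algorithm 3.3, and suppose that $w^k\neq0$ and $D_{k+1}\neq\emptyset$. Let $p^k=x^k-x^0$ and $n^k=-w^k$. If $p^k\ne0$, let $\varphi_k$ be the angle between these vectors. Note that $\varphi_k\neq\pi$, because $D_{k+1}\ne\emptyset$. Haugazeau's formula can be written as

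$$p^{k+1}=\beta_kp^k+\mu_kn^k,\tag{3.4}$$

with two cases.

*Case I.* If $p^k=0$ or $c_k\langle n^k,p^k\rangle\ge R_k^2\sin^2\varphi_k$, then

$$\beta_k=0,\qquad\mu_k=c_k+\langle n^k,p^k\rangle/\|n^k\|^2.$$

*Case II.* Otherwise,

$$\mu_k=c_k/\sin^2\varphi_k,\qquad\beta_k=1-\mu_k\langle n^k,p^k\rangle/R_k^2.$$

Indeed, in both cases the resulting point lies in $D_{k+1}$ and satisfies

$$\beta_k\ge0,\qquad\mu_k\ge c_k,\qquad\psi_k(x^{k+1})=0,\qquad\beta_k\langle p^k,x^{k+1}-x^k\rangle=0.\tag{3.5}$$

These relations imply the optimality conditions for the projection. In Case II the step is orthogonal to $p^k$, and

$$R_{k+1}^2-R_k^2=c_k\mu_k\|n^k\|^2.\tag{3.6}$$

## 4 Behavior of the two modifications when there is no solution

The use of a problem restricted to a ball to prove that the iterates exist follows [19]. Here we also keep track of the radius of that ball.

**Theorem 4.1** *Let Conditions 3.1 and 3.2 hold, and let $\mathrm{SOL}(C,f)=\emptyset$. Then Algorithms 3.3 and 3.4 are well defined. For each of them $R_k\to\infty$ and*

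$$\limsup_{k\to\infty}(R_{k+1}-R_k)\le\theta\|v\|.\tag{4.1}$$

*If, in addition, $v\ne0$, then $(x^k-x^0)/R_k$ converges strongly to $-v/\|v\|$, and*

$$\liminf_{k\to\infty}(R_{k+1}^2-R_k^2)\ge(1-\alpha)^2\tau^2\|v\|^2.\tag{4.2}$$

*In particular, (1.2) holds when $v\neq0$.*

**Proof.** After a translation, we may assume that $x^0=0$. Suppose that the iterates up to $x^k$ exist. By (2.1), $D_j\subset Q_j$ for $1\le j\le k$. It follows, for either algorithm, that $R_0\le\dots\le R_k$, that $D_{k+1}\subset H_k\cap Q_k$, and that $D_{k+1}$ contains the intersection of $C$ with all the half-spaces $H_j$ formed so far.

Choose $\rho>\operatorname{dist}(0,C)$ such that

$$\rho\ge R_k+\theta m(\rho).\tag{4.3}$$

This is possible because $m$ is nonincreasing. For each of these half-spaces, (3.3) gives

$$\psi_j(u_\rho)\ge m(\rho)\bigl(\rho-R_j-\theta m(\rho)\bigr)\ge0.\tag{4.4}$$

Thus $u_\rho\in D_{k+1}$, and $x^{k+1}$ exists. By (2.1),

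$$R_{k+1}\le\rho,\qquad\|x^{k+1}-u_\rho\|^2\le\rho^2-R_{k+1}^2.\tag{4.5}$$

Put $\delta^k=x^{k+1}-x^k$. Since $x^{k+1}\in H_k\cap Q_k$,

$$c\|w^k\|^2\le-\langle w^k,\delta^k\rangle,\qquad\langle x^k,\delta^k\rangle\ge0,\qquad R_{k+1}^2-R_k^2=\|\delta^k\|^2+2\langle x^k,\delta^k\rangle.\tag{4.6}$$

Suppose that $\{R_k\}$ is bounded. Then (4.6) gives $\delta^k\to0$ and $w^k\to0$, so $\psi_k(u)\to0$ for every fixed $u$. This contradicts (4.4) for a fixed $\rho>\sup_kR_k+\theta m(\rho)$. Hence $R_k\to\infty$.

For large $k$, the number $\rho_k=R_k+\theta m(R_k)$ satisfies (4.3). Since $m(R_k)\to\|v\|$, the first inequality in (4.5) proves (4.1). The second gives $\|x^{k+1}-u_{\rho_k}\|^2=O(R_k)$. As $\rho_k/R_{k+1}\to1$, we obtain

$$\frac{x^{k+1}}{R_{k+1}}-\frac{u_{\rho_k}}{\rho_k}\to0.$$

If $v\neq0$, then $u_\rho/\rho=-q_\rho/\|q_\rho\|\to e:=-v/\|v\|$ by Lemma 2.1. Therefore $x^k/R_k\to e$.

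To prove (4.2), we may assume that the lower limit is finite, and pass to a subsequence attaining it. Along this subsequence, (4.6) shows that $\delta^k$, $w^k$ and $\langle x^k,\delta^k\rangle$ are bounded. Since $x^k/R_k\to e$ and $R_k\to\infty$, it follows that $\langle e,\delta^k\rangle\to0$. Write $w^k=\langle w^k,e\rangle e+g^k$. By (2.2), $|\langle w^k,e\rangle|\ge\|v\|$. The first inequality in (4.6) now gives

$$c\|v\|^2+c\|g^k\|^2\le-\langle g^k,\delta^k\rangle+o(1)\le c\|g^k\|^2+\frac{\|\delta^k\|^2}{4c}+o(1).$$

Thus $R_{k+1}^2-R_k^2\ge\|\delta^k\|^2\ge4c^2\|v\|^2-o(1)$, which is (4.2). Summing the increments gives (1.2). ■

For Algorithm 3.3, Pazy's formula becomes true once $k$ is replaced by a scalar computed during the run.

**Theorem 4.2** *Let Conditions 3.1 and 3.2 hold, let $\mathrm{SOL}(C,f)=\emptyset$, and let $\{x^k\}$ be generated by Algorithm 3.3. Define $\Lambda_0=0$ and $\Lambda_{k+1}=\beta_k\Lambda_k+\mu_k$. Then $(x^0-x^k)/\Lambda_k$ converges strongly to $v$.*

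**Proof.** Again let $x^0=0$. Since $A$ has no zero, $w^k\ne0$, and Subsection 3.1 applies. By (3.4) and (3.5), for all $z\in\mathcal H$,

$$\langle x^{k+1},z-x^{k+1}\rangle=\beta_k\langle x^k,z-x^k\rangle+\mu_k\psi_k(z).$$

By induction, there are $\lambda_{k,j}\ge0$ with $\sum_{j<k}\lambda_{k,j}=\Lambda_k$ such that

$$\langle x^k,z-x^k\rangle=\sum_{j<k}\lambda_{k,j}\psi_j(z).$$

Comparing linear parts shows that, for $k\ge1$, the vector $-x^k/\Lambda_k$ is a convex combination of the $w^j$. It therefore belongs to $\overline{\operatorname{ran}}\,A$. Now let $(u,q)\in G(A)$, take $z=u$ and apply (3.3). This gives

$$R_k(R_k-\|u\|)\le\Lambda_k\|q\|\,(R_k+\|u\|+\theta\|q\|).$$

Since $R_k\to\infty$ and $q$ is an arbitrary residual, $\limsup_kR_k/\Lambda_k\le\|v\|$. The assertion follows from (2.2). ■

## 5 Slow escape of the first modification

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and let

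$$C=\mathbb R\times\mathbb C,\qquad f(s,\zeta)=(-1,\mathrm i\zeta).\tag{5.1}$$

This mapping is affine with a skew-symmetric linear part. Condition 3.1 holds with $L=1$, and $v=(-1,0)$. Put

$$b=\tau+\mathrm i,\qquad B=|b|^2=1+\tau^2.$$

At a point $x^k=(s_k,\zeta_k)$ we have $w^k=f(y^k)=(-1,b\zeta_k)$. Since $|1-\tau b|<1$ for $\tau\in(0,1)$, the unmodified method $x^{k+1}=t^k$ satisfies $x^k/k\to-\tau v$ from every starting point.

If $\zeta_0=0$ and $\alpha_k\equiv\alpha$, then Algorithm 3.3 also escapes linearly, with $x^k=x^0+(ck,0)$. Every sufficiently small displacement of $x^0$ off this axis changes the order of growth.

**Theorem 5.1** *Let $\tau\in(0,1)$ and $\alpha_k\equiv\alpha\in[0,1)$. There is $\varepsilon_0>0$ such that, for every $x^0=(s_0,\zeta_0)$ with $0<|\zeta_0|<\varepsilon_0$, Algorithm 3.3 applied to (5.1) satisfies*

$$\lim_{k\to\infty}\frac{R_k^2}{k}=\frac{4(1-\alpha)\tau^2}{(1+\tau^2)\bigl(4-(1-\alpha)(1+\tau^2)\bigr)}.\tag{5.2}$$

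**Proof.** We have $n^k=(1,-b\zeta_k)$. By (3.4), the first coordinate of $p^k$ is nonnegative, and

$$\zeta_{k+1}=(\beta_k-\mu_kb)\zeta_k+(1-\beta_k)\zeta_0.\tag{5.3}$$

The imaginary part of $\beta_k-\mu_kb$ is $-\mu_k$. Hence

$$|\zeta_{k+1}|\ge\mu_k|\zeta_k|-|1-\beta_k|\,|\zeta_0|.\tag{5.4}$$

*Step 1: the iterates stay away from the axis.* There are $\varepsilon\in(0,1)$ and $S\ge1$, depending only on $\tau$ and $\alpha$, such that

$$|\zeta_0|\le\varepsilon,\quad|\zeta_k|\le\varepsilon,\quad R_k\ge S\qquad\Longrightarrow\qquad\mu_k\ge3,\quad0\le\beta_k\le1.$$

Indeed, under these conditions both $p^k$ and $n^k$ make an angle $O(\varepsilon)$ with $(1,0)$. Moreover, $\mu_k\ge R_k\cos\varphi_k/\|n^k\|$ in Case I, and $\mu_k=c/\sin^2\varphi_k$ in Case II.

Assume that $|\zeta_0|\le c\varepsilon/6$. We claim that

$$R_k\ge S,\quad|\zeta_k|\ge|\zeta_0|\qquad\Longrightarrow\qquad|\zeta_{k+1}|\ge|\zeta_0|.\tag{5.5}$$

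If $|\zeta_k|\le\varepsilon$, this follows from (5.4) and $\mu_k\ge3$. If $|\zeta_k|>\varepsilon$, then $\|n^k\|\le3|\zeta_k|/\varepsilon$. Using $\mu_k\ge c$ and $R_k\ge1$, we get

$$|1-\beta_k|\le\max\{1,\mu_k\|n^k\|\}\le\frac{3\mu_k|\zeta_k|}{c\varepsilon}.$$

Then (5.4) gives $|\zeta_{k+1}|\ge\mu_k|\zeta_k|/2\ge c\varepsilon/2\ge|\zeta_0|$. This proves (5.5).

Next fix $k$ and let $\zeta_0\to0$ through nonzero values. By induction on $k$, we have $p^k\to(ck,0)$, Case I applies for small $\zeta_0$, and $\mu_k\to c(k+1)$. By (5.3), $\zeta_k/\zeta_0\to\pi_k$, where $\pi_0=1$ and $\pi_{k+1}=1-(k+1)cb\,\pi_k$. Solving this recursion gives

$$\frac{\pi_k}{k!\,(-cb)^k}=\sum_{j=0}^k\frac{(-cb)^{-j}}{j!}\longrightarrow\exp\Bigl(-\frac1{cb}\Bigr)\ne0.$$

Thus $|\pi_k|\to\infty$. Choose $k_0$ with $ck_0>S$ and $|\pi_{k_0}|>1$. For all sufficiently small $\zeta_0\neq0$, the hypotheses of (5.5) hold at $k_0$. Since $\{R_k\}$ is nondecreasing, $|\zeta_k|\ge|\zeta_0|$ for all $k\ge k_0$. From now on we fix such a $\zeta_0$.

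*Step 2: reduction to a scalar map.* Let $r_k=B|\zeta_k|^2=\|n^k\|^2-1$. By Step 1, $r_k$ is eventually bounded away from zero. By Theorem 4.1, $R_k\to\infty$ and $p^k/R_k\to(1,0)$. Consequently,

$$\frac{\|n^k\|}{R_k}\to0,\qquad\sin^2\varphi_k=\frac{r_k}{1+r_k}+o(1).$$

So Case II applies for all large $k$, with $\mu_k=c(1+1/r_k)+o(1)$ and $\beta_k\to1$. It follows from (5.3) that

$$r_{k+1}=\Phi(r_k)+o(r_k),\tag{5.6}$$

where

$$\Phi(r):=r\,\bigl|1-c(1+1/r)b\bigr|^2=\kappa r-2c(\tau-cB)+\frac{c^2B}r,\qquad\kappa:=|1-cb|^2.$$

The map $\Phi$ sends $(0,\infty)$ into itself, and $0<\kappa<1$ because $cB<\tau$. Hence $\{r_k\}$ is bounded. Its set $\Omega$ of cluster points is a compact subset of $(0,\infty)$, and (5.6) gives $\Phi(\Omega)=\Omega$.

Put $\mu_*=2\tau/B$ and $r_*=c/(\mu_*-c)$. Since $|1-\mu b|^2-1=B\mu(\mu-\mu_*)$ for real $\mu$, we have $\Phi(r)>r$ for $r<r_*$, $\Phi(r_*)=r_*$, and $\Phi(r)<r$ for $r>r_*$.

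*Step 3: $\Omega=\{r_*\}$.* First, $\Phi$ has no orbit of period two. If $\Phi(r)=r'$ and $\Phi(r')=r$ with $r\ne r'$, then subtraction and substitution give

$$rr'=\frac{c^2B}{1+\kappa},\qquad\kappa(r+r')=2c(\tau-cB).$$

We also have $(\tau-cB)^2=B\kappa-1$. The inequality $(r+r')^2>4rr'$ thus becomes $(B\kappa-1)(1+\kappa)>B\kappa^2$. This is equivalent to $\tau^2\kappa>1$, which is false.

We conclude by an argument of Coppel's type [6]. Suppose that $\Omega\ne\{r_*\}$. Choose $r',r''\in\Omega$ with $\Phi(r')=\min\Omega$ and $\Phi(r'')=\max\Omega$. If $\min\Omega<r_*$, then $r'>r_*$. If $\max\Omega>r_*$, then $r''<r_*$. Each of the two hypotheses therefore implies the other, and so $r''<r_*<r'$.

By the intermediate value theorem, there is $r\in[r'',r_*)$ with $\Phi(r)=r'$. Then $\Phi(\Phi(r))=\min\Omega\le r$, whereas $\Phi\circ\Phi$ tends to infinity at $0$. So $\Phi\circ\Phi$ has a fixed point in $(0,r_*)$. This point has period two, a contradiction.

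We have shown that $r_k\to r_*$, and hence $\mu_k\to\mu_*$. By (3.6),

$$R_{k+1}^2-R_k^2\to c\mu_*(1+r_*)=\frac{c\mu_*^2}{\mu_*-c}.$$

This number is the right-hand side of (5.2). ■

**Remark 5.2** For $\alpha=0$, Theorem 5.1 gives

$$\lim_{k\to\infty}\frac{R_k}{\sqrt k}=\frac{2}{\sqrt{(1+\tau^2)(3-\tau^2)}}\;\tau\|v\|.$$

The first factor is less than $2/\sqrt3$ and tends to $1$ as $\tau\to1$. Thus the lower bound $\tau\|v\|$ in (1.2) cannot be multiplied by any absolute constant greater than $1$. On the other hand, for $C=\mathcal H$, $f\equiv v$ and $\alpha=0$, both algorithms have $R_{k+1}-R_k=\tau\|v\|/2$ for $k\ge1$. This matches the upper bound in (1.2) as $\tau L\to0$.

## 6 Slow escape of the second modification

In $\mathbb R^3$, keeping all the half-spaces does improve the exponent.

**Proposition 6.1** *Let Conditions 3.1 and 3.2 hold, with $\mathcal H=\mathbb R^3$ and $v\ne0$. Then Algorithm 3.4 satisfies $\liminf_kR_k/k^{4/7}>0$.*

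**Proof.** Let $x^0=0$, $\delta=c\|v\|$ and $R\ge\delta$. Consider the indices $j$ with $R\le R_j\le R+\delta/2$, and let $a$ be the first of them, if there are any. The corresponding iterates lie in $Q_a$. Hence they are within distance $Y=\sqrt{2\delta R}$ of $x^a$, and their components along $x^a$ differ by at most $\delta/2$.

Let $\bar x^j$ be their projections onto the plane $(x^a)^\perp$. For $i>j$ we have $x^i\in H_j$, that is, $\langle-w^j/\|w^j\|,x^i-x^j\rangle\ge c_j\|w^j\|\ge\delta$. So there is a unit vector $\nu^j$ in this plane with $\langle\nu^j,\bar x^i-\bar x^j\rangle\ge\delta/2$ for all the later indices $i$ under consideration.

In the disc of radius $Y$ about $\bar x^j$, take the segment defined by $\langle\nu^j,z-\bar x^j\rangle<-Y+\delta/2$. It misses all the later discs. These segments are therefore disjoint. Each has area at least a constant times $Y^{1/2}$, and all lie in a disc of radius $2Y$. Their number is thus $O(Y^{3/2})=O(R^{3/4})$. Summing over consecutive ranges of length $\delta/2$ gives $k=O(R_k^{7/4})$. ■

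In infinite dimension this gain disappears.

**Theorem 6.2** *Let $\mathcal H=\ell^2$, $\tau\in(0,1)$, $\alpha_k\equiv\alpha\in[0,1)$ and $\gamma\in[1/2,1]$. There are an intersection $C$ of two half-spaces and a firmly nonexpansive mapping $f:\mathcal H\to\mathcal H$ such that $\|v\|=1$ and Algorithm 3.4, started at $x^0=0$, satisfies $\|x^k\|\asymp k^\gamma$.*

We prescribe the orbit and then extend $f$ from it, as Genel and Lindenstrauss did in their example [7]. Revealing one coordinate per step is a familiar device from complexity lower bounds [11]. In our orbit the algorithm builds a long list of half-spaces in order to advance by a bounded amount. The advance undoes the displacement that these half-spaces had caused, and the list has to be built again.

**Proof.** *Step 1: the orbit.* Let $e,e_0,e_1,e_2,\dots$ be an orthonormal basis, and call $\langle z,e\rangle$ the *height* of $z$. Put

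$$E_i=e_1+\dots+e_i,\qquad g_h=\sqrt{1-1/h}\;e_0+E_h/h.$$

Then $\|g_h\|=1$ and $\|g_h-e_0\|^2\le2/h$.

Let $\varepsilon=c/10$. Since $c<1/2$, we have $\varepsilon<1/20$ and $21\varepsilon^2\le c/8$. Choose integers $N_0\ge256/\varepsilon^2$ and $M\ge6N_0/(c\varepsilon^2)$. For $\ell\ge1$, set

$$N_\ell=4^{\lceil\ell/2\rceil}N_0,\qquad a_\ell=1+\varepsilon2^{-\ell/2},\qquad d_\ell=c(1+\varepsilon^2)a_\ell,$$

$$h_\ell=\begin{cases}N_\ell,&\ell\text{ odd},\\ N_\ell-\lfloor(N_\ell/2)^{1/\gamma-1}\rfloor,&\ell\text{ even}.\end{cases}$$

These numbers satisfy

$$2^\ell N_0\le N_\ell\le2^{\ell+1}N_0,\quad\frac{N_\ell}2\le h_\ell\le N_\ell,\quad c\le d_\ell\le1,\quad a_\ell-a_{\ell+1}\ge\frac{\varepsilon2^{-\ell/2}}4.\tag{6.1}$$

The sequence $x^1,x^2,\dots$ consists of *stages* $\ell=1,2,\dots$, and stage $\ell$ consists of $M2^\ell$ *rounds*. Write $d,h,N$ for $d_\ell,h_\ell,N_\ell$. A round that starts at height $s$ visits the following points, in the order shown. Each point has a type and an associated unit vector $g$.

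| Type | Point $x^k$ | Vector $g$ |
|---|---|---|
| $\circ$ | $se$ | $g_h$ |
| $i$, for $i=h+1,\dots,N$ | $se+\frac d\varepsilon E_{i-1}$ | $e_i$ |
| $+$ | $se+\frac d\varepsilon E_N$ | $e_0$ |
| $-$ | $(s+\frac d2)e+\frac d{2\varepsilon}\bigl(e_0+E_N-\sqrt{1-1/h}\,E_h\bigr)$ | $-e_0$ |

The second row is empty in odd stages. The next round starts at height $s+d$, and the first round starts at height $S_1=2cM$. If $S_\ell$ is the starting height of stage $\ell$, then

$$S_{\ell+1}-S_\ell=M2^\ell d_\ell\ge cM2^\ell\ge4,\qquad S_\ell\ge cM2^\ell\ge3N_\ell/\varepsilon^2.\tag{6.2}$$

Finally, let

$$C=\{z\mid\langle e+\varepsilon e_0,z\rangle\ge S_1,\ \langle e-\varepsilon e_0,z\rangle\ge S_1\}.$$

Then $P_C(0)=S_1e=x^1$.

*Step 2: the projections.* We show that Algorithm 3.4 follows this orbit, provided that at each point of stage $\ell$ it obtains

$$w^k=-a_\ell(e+\varepsilon g),\tag{6.3}$$

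with $g$ as in the table. Every row satisfies $\langle e+\varepsilon g,x^k\rangle=s$. So (3.2) becomes

$$H_k=\{z\mid\langle e+\varepsilon g,z\rangle\ge s+d\}.\tag{6.4}$$

Let $x^k$ belong to a round that starts at height $s$, and let $x$ be the next point of the orbit. The constraints coming from $C$ and from earlier rounds have the form $\langle e+\varepsilon g,z\rangle\ge s'$ with $s'\le s$. The point $x$ satisfies them. For $g\ne-e_0$, this is because its height is at least $s$ and all coordinates of $x$ and $g$ are nonnegative. For $g=-e_0$, it is because $\langle e-\varepsilon e_0,x\rangle$ equals $s$ or $s+d$.

Substitution shows that $x$ satisfies with equality all the constraints (6.4) formed so far in the current round. Moreover, some constraint with normal $e+\varepsilon e_0$ and some constraint with normal $e-\varepsilon e_0$ are active at $x$, namely the most recent of each kind.

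To prove that $x=P_{D_{k+1}}(0)$, it remains to write $x$ as a nonnegative combination of active normals. This is clear if $x=(s+d)e$. Otherwise, we match the coordinates of $x$ along $e_1,e_2,\dots$ by giving $e+\varepsilon g_h$ a coefficient in $[0,dh/\varepsilon^2]$, and each normal $e+\varepsilon e_i$ already formed in this round a coefficient in $[0,d/\varepsilon^2]$. The sum $\Lambda$ of these coefficients is at most $N/\varepsilon^2$. The remainder has the form $\sigma e+\xi e_0$, where

$$\sigma\ge s-\Lambda,\qquad|\xi|\le\frac d{2\varepsilon}+\varepsilon\Lambda.$$

By (6.2), $\sigma\ge|\xi|/\varepsilon$. So the remainder is a nonnegative combination of $e+\varepsilon e_0$ and $e-\varepsilon e_0$, as required.

*Step 3: the values of $f$.* The point $y^k$ will lie higher than $x^k$. For this reason we let the values of $f$ change at certain heights, rather than at the first iteration of each stage.

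Distinct heights of the points $x^k$ differ by at least $c/2$. For each $\ell\ge2$ we can therefore choose an open interval

$$I_\ell\subset(S_\ell+\tau a_{\ell-1}-c/2,\ S_\ell+\tau a_{\ell-1})\subset(S_\ell,S_\ell+2)$$

of length $c/4$ that contains none of these heights. A point has *label* $1$ if its height lies below $I_2$. It has label $j\ge2$ if its height lies between $I_j$ and $I_{j+1}$. By (6.2), a point $x^k$ of stage $\ell$ has a label $j\in\{\ell-1,\ell\}$.

Let $g(k,j)=g_{h_j}$ if $x^k$ has type $\circ$. For the other types, let $g(k,j)$ be the vector in the table. For $x^k$ of stage $\ell$ and label $j$, prescribe

$$f(x^k)=-a_j(e+\varepsilon g(k,j)),\qquad y^k=x^k-\tau f(x^k),\qquad f(y^k)=-a_\ell(e+\varepsilon g(k,\ell)).\tag{6.5}$$

The point $y^k$ has label $\ell$. Indeed, if $j=\ell-1$, its height lies in $[S_\ell+\tau a_{\ell-1},S_\ell+4]$. If $j=\ell$, it is higher than $x^k$, and its height is at most $S_{\ell+1}-c/2+\tau a_\ell$. Thus each value in (6.5) is determined by the type of the iteration and the label of the point.

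Since $\langle e\pm\varepsilon e_0,e+\varepsilon g(k,j)\rangle>0$, we have $y^k\in C$. Hence $y^k$ is the point computed in (3.1), $T_k=\mathcal H$, and $w^k=f(y^k)$. This gives (6.3).

*Step 4: firm nonexpansiveness.* Let $P\in\{x^k,y^k\}$ and $P'\in\{x^{k'},y^{k'}\}$. Denote their stages by $\ell,\ell'$, their labels by $j,j'$, and their prescribed values by $F,F'$. Put

$$g=g(k,j),\qquad g'=g(k',j'),\qquad G=a_jg-a_{j'}g',$$

$$\Delta=|a_j-a_{j'}|,\qquad\eta=|\langle P-P',e\rangle|,\qquad\Gamma=-\varepsilon\langle G,x^k-x^{k'}\rangle.$$

Labels increase with height, while $a_j$ decreases with $j$. The components of $P-x^k$ and $P'-x^{k'}$ orthogonal to $e$ have norm at most $2\varepsilon$. Therefore

$$\langle F-F',P-P'\rangle\ge\Delta\eta+\Gamma-4\varepsilon^2\|G\|,\qquad\|F-F'\|^2=\Delta^2+\varepsilon^2\|G\|^2.$$

We have $\|G\|\le3$ and $\Delta\le\varepsilon$. If $j\ne j'$, then $\eta\ge c/4$. Hence $\Delta^2\le\Delta\eta/2$ in all cases, and (2.3) will follow from

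$$\tfrac12\Delta\eta+\Gamma\ge7\varepsilon^2\|G\|.\tag{6.6}$$

We first check that $\Gamma\ge0$. If neither type is $-$, then $\langle g,x^k\rangle=\langle g',x^{k'}\rangle=0$, and so

$$\Gamma=\varepsilon a_j\langle g,x^{k'}\rangle+\varepsilon a_{j'}\langle g',x^k\rangle,\tag{6.7}$$

where both terms are nonnegative. If exactly one type is $-$, say that of $x^k$, then

$$\Gamma=a_jd_\ell/2+\varepsilon a_{j'}\langle g',x^k\rangle\ge c/2.\tag{6.8}$$

If both types are $-$, then $\Gamma=(a_j-a_{j'})(d_\ell-d_{\ell'})/2$. This is nonnegative because $\ell<\ell'$ implies $j\le j'$.

Suppose that the two types are equal. If $j=j'$, then $G=0$ and (6.6) holds. If, say, $j<j'$, then $g=g'$ unless the type is $\circ$. In that case (6.1) gives

$$\|g-g'\|\le4\cdot2^{-j/2}N_0^{-1/2}\le\varepsilon2^{-j/2}/4\le\Delta.$$

Thus $\|G\|\le3\Delta$, and $7\varepsilon^2\|G\|\le c\Delta/8\le\Delta\eta/2$. This proves (6.6).

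Now suppose that the types differ. The right-hand side of (6.6) is at most $21\varepsilon^2\le c/8$. If $\ell'\ge\ell+2$, then $j\le\ell<j'$. By (6.1) and (6.2),

$$\Delta\ge\varepsilon2^{-\ell/2}/4,\qquad\eta\ge S_{\ell+2}-S_{\ell+1}-2\ge cM2^\ell,$$

so $\Delta\eta/2\ge c/8$. By symmetry, we may therefore assume that $|\ell-\ell'|\le1$, and it suffices to prove that $\Gamma\ge c/8$. In view of (6.8), three cases remain, up to symmetry. In each we use the first term of (6.7).

1. The types are integers $i<i'$. Then $\varepsilon\langle e_i,x^{k'}\rangle=d_{\ell'}\ge c$.
2. The types are an integer $i$ and $+$. Then $\ell$ is even, so $N_{\ell'}\ge N_{\ell-1}=N_\ell\ge i$. Again $\varepsilon\langle e_i,x^{k'}\rangle\ge c$.
3. The first type is $\circ$, and the second is an integer or $+$. Since $h_{\ell'}\ge N_\ell/8\ge h_j/8$, we have $\varepsilon\langle g_{h_j},x^{k'}\rangle\ge d_{\ell'}/8\ge c/8$.

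This proves (6.6) for all pairs. In particular, $P=P'$ implies $F=F'$. So (6.5) defines a firmly nonexpansive mapping, and we extend it to a firmly nonexpansive $f$ on $\mathcal H$. By Steps 2 and 3, Algorithm 3.4 generates the prescribed orbit.

*Step 5: the vector $v$ and the growth of the orbit.* For any $(u,q)\in G(A)$ we have $\langle q-w^k,u-y^k\rangle\ge0$. Along the iterations of type $\circ$, the vectors $w^k$ are bounded, $\langle w^k,e\rangle\to-1$, $\|y^k\|\to\infty$ and $y^k/\|y^k\|\to e$. Dividing by $\|y^k\|$ and passing to the limit gives $\langle q,e\rangle\le-1$.

The midpoint of the residuals of types $+$ and $-$ in stage $\ell$ is $-a_\ell e$. Hence $-e\in\overline{\operatorname{ran}}\,A$, and so $v=-e$.

Stage $\ell$ contains $M2^\ell(N_\ell-h_\ell+3)$ iterations. This number has order $2^{\ell/\gamma}$ for even $\ell$ and order $2^\ell$ for odd $\ell$. Consequently, $k\asymp2^{\ell/\gamma}$ uniformly over the iterations of stage $\ell\ge3$. For these iterations $S_\ell\le\|x^k\|\le S_{\ell+1}$, because the norms are nondecreasing. Since $S_\ell\asymp2^\ell$, we conclude that $\|x^k\|\asymp k^\gamma$. ■

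**Remark 6.3** A problem with $v=0$ can produce faster escape than one with $v\ne0$. Let $\mathcal H=\mathbb R$, $C=[1,\infty)$, $x^0=1$ and $f(s)=-\max\{s,1\}^{-\sigma}$, where $0<\sigma<1$. Here $v=0$, and for $k\ge1$ both algorithms reduce to $x^{k+1}=x^k+c_k(y^k)^{-\sigma}$, with $x^k\le y^k\le x^k+\tau$. Thus $x^k\asymp k^{1/(1+\sigma)}$, which exceeds the order $\sqrt k$ found above. In particular, sublinear growth of the iterates does not show that arbitrarily small residuals exist. For Algorithm 3.3, the limit in Theorem 4.2 does distinguish the two situations.

**Remark 6.4** We have not determined the best lower exponent for Algorithm 3.4 in a fixed finite dimension. Proposition 6.1 gives $4/7$ in $\mathbb R^3$, and we do not claim that this value is sharp.
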